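\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Param}{\Theta^\star}
\newcommand{\Sample}{\widetilde{\Theta}}
\newcommand{\Chosen}{\widetilde{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\BayesRegret}{BayesRegret}

\title{A Short Proof of the Elliptical Potential Lemma\\ for General Distributions}
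\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the elliptical potential lemma of Hamidi and Bayati, which bounds the expected sum of posterior variances in a sequential linear model with a bounded prior and finite-variance noise. The original proof compares the next posterior covariance with a rank-one update of the current one, and then computes the effect of that update on a log-determinant. We show that both steps can be avoided. It suffices to reduce the variance of one scalar, the mean reward of the action just played, because the law of total variance takes care of every other direction. The log-determinant is then controlled by the inequality $\log x\le x-1$ and by the fact that no eigenvalue of a positive semidefinite matrix exceeds its trace. The resulting bound is never larger than the original one, and it recovers the Bayesian regret guarantee for linear Thompson sampling.
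\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner who takes linear measurements of an unknown vector cannot stay uncertain about their outcomes for long. The elliptical potential lemma makes this precise. It goes back to \citet{lai1982} and is a standard step in the analysis of online regression \citep{cesa2006} and linear bandits \citep{auer2002,dani2008,abbasi2011}. If $A_1,A_2,\ldots$ lie in the unit ball of $\R^d$, $\lambda\ge1$, and $\Sig_t:=(\lambda\I+\sum_{\tau<t}A_\tau A_\tau^\top)^{-1}$, the lemma gives
\begin{equation}
\label{eq:classical}
\sum_{t=1}^T A_t^\top\Sig_tA_t\le 2\log\frac{\det\Sig_1}{\det\Sig_{T+1}}.
\end{equation}
\citet{carpentier2020} extend this algebraic inequality to powers of $\Sig_t$, and \citet{zhu2026} extend it to powers of the summands and arbitrary initial matrices.

With a Gaussian prior and standard Gaussian noise, $\Sig_t$ is the posterior covariance of the unknown vector. For other distributions, the posterior covariance $\G_t$ has no explicit formula and may grow after an observation. \citet{hamidi2022} proved that, for any prior on the unit ball and any noise of variance at most $\sigma^2$, one still has
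\begin{equation}
\label{eq:hb}
\E\Bigg[\sum_{t=1}^T A_t^\top\G_tA_t\Bigg]\le 2\max(\sigma^2,1)\log\det(\I+T\G_1).
\end{equation}
Their proof has three parts. The first is the matrix inequality
\begin{equation}
\label{eq:rank-one}
\E[\G_{t+1}\mid\F_t]\preccurlyeq\G_t-\frac{\G_tA_tA_t^\top\G_t}{\sigma^2+A_t^\top\G_tA_t},
\end{equation}
where $\F_t$ is the information at time $t$. The second describes how $\log\det(\I+x\G_t)$ responds to this rank-one update. It uses a variational representation, the Sherman--Morrison formula, a determinant identity, and a limiting argument for singular matrices. The third is an induction that uses a rescaling and the concavity of $\log\det$. \citet{li2024} later used posterior variance reduction to obtain log-determinant regret bounds in reinforcement learning. We are not aware of an earlier proof of \eqref{eq:hb} that is simpler than the original.

The main contribution of this note is a proof of \eqref{eq:hb} that needs neither \eqref{eq:rank-one} nor any of the tools just listed. The idea is to look in one direction only. If a positive definite matrix does not grow in expectation, and one of its quadratic forms shrinks in expectation by a fraction $\kappa$, then its log-determinant falls in expectation by at least $\kappa$. We apply this with the quadratic form at $A_t$, where all that has to be checked is a scalar inequality.

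Several ingredients come from earlier work. Our potential, a log-determinant in which $\G_t$ is weighted by the number of remaining rounds, is the one in the induction of \citet{hamidi2022}. They also bound a posterior variance by the error of a linear estimator, which is a classical device. Bounding a difference of log-determinants by a trace is familiar from \citet{hazan2007}, and a deterministic comparison between ratios of quadratic forms and ratios of determinants appears in \citet[Lemma~12]{abbasi2011}. What we add is the observation that the played direction alone forces the whole required decrease of the potential.

Section~\ref{sec:potential} states the inequality and the two facts behind it. Section~\ref{sec:ts} recovers the application to linear Thompson sampling. The proofs are in Appendices~\ref{app:potential} and~\ref{app:ts}.

\section{Elliptical Potential for General Distributions}
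\label{sec:potential}

We work under the assumptions of \citet{hamidi2022}. Fix a filtration $\F_1\subseteq\F_2\subseteq\cdots$ and a random vector $\Param\in\R^d$ with $\|\Param\|_2\le1$. In round $t$, the action $A_t\in\R^d$ is $\F_t$-measurable with $\|A_t\|_2\le1$, and the observation $Y_t\in\R$ is $\F_{t+1}$-measurable with
\begin{equation}
\label{eq:model}
\E[Y_t\mid\F_t,\Param]=\ip{\Param,A_t}
\qquad\text{and}\qquad
\Var(Y_t\mid\F_t,\Param)\le\sigma^2.
\end{equation}
Relations between random variables are meant almost surely. Write $\E_t:=\E[\,\cdot\mid\F_t]$ and $\G_t:=\Var(\Param\mid\F_t)$. Fix any $s>0$ with $s\ge\sigma^2$, and set
\[
v_t:=A_t^\top\G_tA_t
\qquad\text{and}\qquad
\kappa_t:=\frac{v_t}{s+v_t}.
\]
Since $\Tr\G_t\le\E_t\|\Param\|_2^2\le1$, we have $0\preccurlyeq\G_t\preccurlyeq\I$ and $0\le v_t\le1$.

By the law of total variance, the posterior covariance does not grow in expectation:
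\begin{equation}
\label{eq:total-variance}
\G_t-\E_t\G_{t+1}=\Var(\E_{t+1}\Param\mid\F_t)\succcurlyeq0.
\end{equation}
Our first lemma says that, along the action, it shrinks by at least the fraction $\kappa_t$.

\begin{lem}[Scalar variance reduction]
\label{lem:scalar}
For every $t\ge1$, we have $A_t^\top(\G_t-\E_t\G_{t+1})A_t\ge\kappa_tv_t$.
\end{lem}

The second lemma converts shrinkage in one direction into a decrease of the log-determinant.

\begin{lem}[One direction suffices]
\label{lem:direction}
Let $\M,\M'\succcurlyeq s\I$ be bounded random symmetric matrices. Suppose that $\M$ is $\F_t$-measurable and that $\D:=\M-\E_t\M'\succcurlyeq0$. Then, simultaneously for all nonzero $a\in\R^d$,
\[
\log\det\M-\E_t\log\det\M'\ge\frac{a^\top\D a}{a^\top\M a}.
\]
\end{lem}

Applying the two lemmas to the matrices $s\I+(T+1-t)\G_t$ and summing over $t$ gives the main result.

\begin{thm}[Elliptical potential for general distributions]
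\label{thm:main}
For every $T\ge1$ and every $s>0$ with $s\ge\sigma^2$,
\begin{equation}
\label{eq:main}
\E_1\Bigg[\sum_{t=1}^T A_t^\top\G_tA_t\Bigg]\le(1+s)\log\det\Big(\I+\frac Ts\,\G_1\Big).
\end{equation}
In particular, the left side is at most $2\max(\sigma^2,1)\log\det(\I+T\G_1)$.
\end{thm}

We condition on $\F_1$ to allow $\G_1$ to be random. When $\G_1$ is deterministic, as \eqref{eq:hb} presumes, taking expectations gives \eqref{eq:hb}.

\begin{rem}
The proof does not establish \eqref{eq:rank-one} implicitly, since it remains valid where \eqref{eq:rank-one} is false. It uses \eqref{eq:model} only to ensure that, given $\F_t$, the noise $Y_t-\ip{\Param,A_t}$ has second moment at most $\sigma^2$ and is uncorrelated with the scalar $\ip{\Param,A_t}$. Now let $\Param=(\theta_1,\theta_2)^\top$ have independent coordinates, uniform on $\{-\frac12,\frac12\}$. Take $A_1=(1,0)^\top$ and $Y_1=\theta_1+\theta_2$, with $\F_1$ trivial and $\F_2$ generated by $Y_1$. The noise $\theta_2$ meets the two weaker conditions with $\sigma^2=\frac14$. By symmetry, $\E[\theta_1-\theta_2\mid Y_1]=0$, so $u^\top(\G_1-\E_1\G_2)u=0$ for $u=(1,-1)^\top$. Inequality \eqref{eq:rank-one} would require this quantity to be at least $\frac18$.
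\end{rem}

\section{Linear Thompson Sampling}
\label{sec:ts}

For completeness, we also derive the regret bound of \citet{hamidi2022}. The reduction from regret to posterior variances is not new. It is the Cauchy--Schwarz argument of \citet{russo2016} and \citet{kalkanli2020}, which Hamidi and Bayati also use.

In round $t$, the learner is shown a nonempty compact subset $\mathcal A_t$ of the unit ball. Let $\Hist_t$ be generated by $\mathcal A_t$ and all earlier action sets, actions and rewards. Linear Thompson sampling (LinTS) draws $\Sample_t$ from the posterior, so that $\Sample_t$ and $\Param$ are independent and identically distributed given $\Hist_t$. It plays a maximizer $\Chosen_t$ of $\ip{\Sample_t,\cdot}$ over $\mathcal A_t$, selected by a fixed measurable rule, and receives the reward $Y_t$. Its Bayesian regret is
\[
\BayesRegret(T):=\E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\ip{\Param,a}-\ip{\Param,\Chosen_t}\Big).
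\]

\begin{thm}
\label{thm:ts}
Let $\F_t$ be generated by $\Hist_t$ and $\Chosen_t$. Suppose that $\|\Param\|_2\le1$ and that \eqref{eq:model} holds with $A_t=\Chosen_t$. Then, for every $s>0$ with $s\ge\sigma^2$, LinTS satisfies
\[
\BayesRegret(T)\le\sqrt{(1+s)\,d\,T\;\E\log\det\Big(\I+\frac Ts\,\G_1\Big)}.
\]
\end{thm}

\begin{rem}
If $\G_1$ is deterministic, the choice $s=\max(\sigma^2,1)$ implies the bound of Hamidi and Bayati, namely $\sqrt{2\max(\sigma^2,1)\,dT\log\det(\I+T\G_1)}$. In all cases, $\Tr\G_1\le1$ and the arithmetic--geometric mean inequality give the prior-independent bound
\[
\BayesRegret(T)\le d\sqrt{(1+s)\,T\log\Big(1+\frac{T}{sd}\Big)}.
\]
\end{rem}

\appendix

\section{Proofs of Section~\ref{sec:potential}}
\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $X:=\ip{\Param-\E_t\Param,A_t}$ and $\varepsilon:=Y_t-\ip{\Param,A_t}$. Then $\E_tX^2=v_t$, and \eqref{eq:model} gives $\E_t[X\varepsilon]=0$ and $\E_t\varepsilon^2\le s$. The sum $X+\varepsilon=Y_t-\ip{\E_t\Param,A_t}$ is $\F_{t+1}$-measurable. Since the conditional mean minimizes the squared error,
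\[
\E_t\big[A_t^\top\G_{t+1}A_t\big]
=\E_t\Var(X\mid\F_{t+1})
\le\E_t\big[(X-\kappa_t(X+\varepsilon))^2\big]
\le(1-\kappa_t)^2v_t+\kappa_t^2s.
\]
The right side equals $(1-\kappa_t)v_t$, because $\kappa_ts=(1-\kappa_t)v_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Summing $-\log x\ge1-x$ over the eigenvalues of $\M^{-1/2}\M'\M^{-1/2}$ and applying $\E_t$ gives
\[
\log\det\M-\E_t\log\det\M'\ge\Tr\big(\M^{-1/2}\D\M^{-1/2}\big)=:\rho.
\]
A positive semidefinite matrix has no eigenvalue above its trace. Hence $\M^{-1/2}\D\M^{-1/2}\preccurlyeq\rho\I$, that is, $a^\top\D a\le\rho\,a^\top\M a$ for all $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\M_t:=s\I+(T+1-t)\G_t$ for $1\le t\le T+1$. For $t\le T$, \eqref{eq:total-variance} shows that
\[
\D_t:=\M_t-\E_t\M_{t+1}=\G_t+(T-t)(\G_t-\E_t\G_{t+1})\succcurlyeq0.
\]
Using Lemma~\ref{lem:scalar}, then $v_t=\kappa_t(s+v_t)$, and then $\|A_t\|_2\le1$, we find
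\[
A_t^\top\D_tA_t\ge v_t+(T-t)\kappa_tv_t=\kappa_t\big(s+(T+1-t)v_t\big)\ge\kappa_t\,A_t^\top\M_tA_t.
\]
Lemma~\ref{lem:direction} with $a=A_t$ therefore yields
\[
\kappa_t\le\log\det\M_t-\E_t\log\det\M_{t+1}.
\]
(If $A_t=0$, then $\kappa_t=0$ and any nonzero $a$ will do.) Apply $\E_1$ and sum over $t$. Since $\M_{T+1}=s\I$, the right side telescopes to $\log\det(\I+T\G_1/s)$. Now \eqref{eq:main} follows from $v_t=(s+v_t)\kappa_t\le(1+s)\kappa_t$. For the last claim, take $s=\max(\sigma^2,1)$, so that $1+s\le2s$ and $T/s\le T$.
\end{proof}

\section{Proofs of Section~\ref{sec:ts}}
\label{app:ts}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Given $\Hist_t$, the action $\Chosen_t$ is independent of $\Param$, so $\G_t=\Var(\Param\mid\Hist_t)$. Let $\mu_t:=\E[\Param\mid\Hist_t]$ and $Z_t:=\Sample_t-\mu_t$. The equality of the conditional laws of $\Sample_t$ and $\Param$, and their conditional independence, give respectively
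\[
\E\max_{a\in\mathcal A_t}\ip{\Param,a}=\E\ip{\Sample_t,\Chosen_t}
\qquad\text{and}\qquad
\E\ip{\Param,\Chosen_t}=\E\ip{\mu_t,\Chosen_t}.
\]
The expected regret in round $t$ is thus $\E\ip{Z_t,\Chosen_t}$. Since $\E[Z_tZ_t^\top\mid\Hist_t]=\G_t$, the vector $Z_t$ lies in the range of $\G_t$, and
\[
\E[Z_t^\top\G_t^{+}Z_t\mid\Hist_t]=\Tr(\G_t^{+}\G_t)\le d,
\]
where $\G_t^{+}$ is the pseudoinverse. By the Cauchy--Schwarz inequality,
\[
\BayesRegret(T)
=\E\sum_{t=1}^T\big\langle(\G_t^{+})^{1/2}Z_t,\;\G_t^{1/2}\Chosen_t\big\rangle
\le\sqrt{dT}\,\Bigg(\E\sum_{t=1}^T\Chosen_t^\top\G_t\Chosen_t\Bigg)^{1/2}.
\]
Taking expectations in \eqref{eq:main} bounds the last factor and completes the proof.
\end{proof}

\end{document}
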